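# The least stable invariant subspace for a given spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the eigenvalues of a matrix and a bound on its norm, we ask which eigenvectors make an invariant subspace least stable, and whether the answer depends on how the error is measured. For contractions with prescribed eigenvalues in the open unit disc, we show that a single configuration, that of the geometric sequences $(1,\lambda,\lambda^2,\dots)$, maximizes every unitarily invariant norm of the derivative of a spectral subspace. This gives the exact minimax mean square error for estimating the subspace in the limit of small complex Gaussian noise.

We also prove a $\sin\Theta$ theorem for two matrices of norm less than one whose relevant spectra are disjoint. It holds in every unitarily invariant norm and contains no condition number. With the perturbation measured in a weighted spectral norm, its constant is optimal for every choice of eigenvalues. Both results follow from an extension of the extremal theorem of Pták and Sz.-Nagy from the spectral norm to all unitarily invariant norms.

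**MSC Classification Codes.** 47A15, 47A55, 15A60, 47A45

## 1 Introduction

Let $\mathcal X_1$ be an invariant subspace of $A\in\mathbb C^{n,n}$ of dimension $r$, where $0<r<n$, and put $s=n-r$. If $Q=[Q_1,Q_2]$ is unitary and $\mathcal X_1=\operatorname{span}(Q_1)$, then
$$Q^*AQ=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix}.$$
Let $\Lambda_i$ list the eigenvalues of $A_i$. Tildes denote the same objects for an $r$-dimensional invariant subspace $\widetilde{\mathcal X}_1$ of $\widetilde A=A+\Delta A$. We study the principal angles $\Theta$ between $\mathcal X_1$ and $\widetilde{\mathcal X}_1$.

When $\Lambda_1$ and $\Lambda_2$ are disjoint, small perturbations are governed by the Sylvester operator
$$\mathcal S:Z\mapsto ZA_1-A_2Z,$$
which we identify with the matrix $A_1^T\otimes I-I\otimes A_2$. To first order, the perturbed subspace is spanned by $Q_1+Q_2\,\mathcal S^{-1}(Q_2^*\Delta A\,Q_1)$. The singular values of $\mathcal S^{-1}$ are therefore the factors by which noise is amplified in $rs$ orthogonal directions.

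### 1.1 Motivation

For Hermitian matrices, Davis and Kahan [4] bound all unitarily invariant norms of $\sin\Theta$ using only the perturbation and the eigenvalues. For general matrices, Stewart [10] replaces the eigengap by the separation $\|\mathcal S^{-1}\|^{-1}$, which can be far smaller [11, 16].

The usual estimate of the separation involves two condition numbers: that of the right eigenvectors $X_1$ for $\Lambda_1$, and that of the left eigenvectors $V_2$ for $\Lambda_2$. Lyu and Wang [6] removed the first. For diagonalizable $A$ and $\widetilde A$, they proved
$$\|\sin\Theta\|\le\frac{\kappa_2(V_2)\|\Delta A\|_F}{a}\prod_{\lambda\in\widetilde\Lambda_1}\Big(1+\frac a{\operatorname{dist}(\lambda,\Lambda_2)}\Big),\qquad a=\|A\|+\|\Delta A\|+\max_{\mu\in\Lambda_2}|\mu|.\tag{1.1}$$

Thus, once the norm and the eigenvalues are fixed, ill-conditioning of $X_1$ can do only a bounded amount of harm. This suggests asking which eigenvectors do the most harm. The answer could depend on the criterion. The bound (1.1) concerns the largest angle under an adversarial perturbation, whereas the experiment in [6] uses Gaussian noise, which excites all directions.

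**Example 1.1.** Let $J$ be the nilpotent Jordan block of size two, and let $0<\delta\ll1$. The contractions
$$0_2\oplus\delta I_2\qquad\text{and}\qquad J\oplus\big(\delta I_2+(1-\delta^2)J\big)$$
have the same eigenvalues and share the invariant subspace $\operatorname{span}(e_1,e_2)$. For the first matrix, all four amplification factors equal $\delta^{-1}$. For the second, the largest is asymptotic to $2\delta^{-3}$. In both cases their product is $\delta^{-4}$.

In general, $\det\mathcal S$ depends only on the eigenvalues. Making one direction more sensitive must make another less sensitive, so it is not clear that one matrix can be worst for all criteria.

The closest earlier result concerns the spectral norm. Pták [8] and Sz.-Nagy [14] showed that, among contractions $T$ with given eigenvalues, $\|f(T)\|$ is maximized by a *model matrix* $M$ that does not depend on $f$; see the survey [9]. This principle underlies sharp resolvent estimates [7, 12, 13] and has versions for the numerical radius [1].

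Its standard proof embeds a $d\times d$ matrix $T$ in the direct sum of $d$ copies of $M$. This costs nothing in the spectral norm, but it costs a factor $\sqrt d$ in the Frobenius norm and $d$ in the trace norm.

### 1.2 Contribution

We remove that loss. We construct a completely positive map, both unital and *trace preserving*, that sends $f(M)$ to $f(T)$ for every $f$. To our knowledge, this construction and its consequences below are new.

For contractions with given eigenvalues in the open unit disc, the map shows that one matrix maximizes every unitarily invariant norm of $\mathcal S^{-1}$. It also determines the small-noise minimax risk and yields a sharp $\sin\Theta$ theorem for finite perturbations. A separate argument gives a sharp product formula resembling (1.1), and sharp spectral and Frobenius bounds in terms of a gap alone.

Section 2 fixes the notation. Section 3 states the results, establishes their tightness and gives the proofs. The statistical argument is in the appendix.

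## 2 Notation & Assumptions

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm ui}$ for an arbitrary unitarily invariant norm. A contraction is a matrix with $\|T\|\le1$, and $D_T=(I-T^*T)^{1/2}$.

Lists of eigenvalues include algebraic multiplicities. For a list $\Lambda$ in the open unit disc $\mathbb D$, let $\mathcal C(\Lambda)$ be the compact set of contractions with eigenvalues $\Lambda$. Diagonalizability is not assumed. If $N\in\mathcal C(\Lambda)$ is triangular and $0<t<1$, then
$$N^{(t)}=tN+(1-t)\operatorname{diag}(N)$$
has the same eigenvalues and has norm less than one.

Put $m=\min(r,s)$. The diagonal matrix $\sin\Theta$ holds the singular values $\sin\theta_1\ge\dots\ge\sin\theta_m$ of $Q_2^*\widetilde Q_1$. Any remaining principal angles are zero.

**Assumption 1 [Eigengap].** The lists $\Lambda_1,\Lambda_2$ lie in $\mathbb D$ and are disjoint, and $\|A\|\le1$.

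**Assumption 2 [Eigengap under perturbation].** The lists $\widetilde\Lambda_1,\Lambda_2$ are disjoint, and $\|A\|,\|\widetilde A\|<1$.

Under Assumption 2, we measure the perturbation by
$$\eta=\big\|D_{A^*}^{-1}\,\Delta A\,D_{\widetilde A}^{-1}\big\|,\qquad\text{so that}\qquad\|\Delta A\|\le\eta\le\frac{\|\Delta A\|}{\sqrt{(1-\|A\|^2)(1-\|\widetilde A\|^2)}}.\tag{2.1}$$

We use the following standard facts about model spaces [5]. Let $H^2$ be the Hardy space, with $\langle g,h\rangle=\int_{\mathbb T}g\bar h$ for normalized arc length on the unit circle. For a list $\Lambda$ of $d$ points of $\mathbb D$, set
$$q_\Lambda(z)=\prod_{\lambda\in\Lambda}(1-\lambda z),\qquad\beta_\Lambda(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{1-\bar\lambda z},\qquad b_\Lambda(z)=\overline{\beta_\Lambda(\bar z)}.$$
The space $\mathcal K_\Lambda=\{p/q_\Lambda:\deg p<d\}$ equals $H^2\ominus b_\Lambda H^2$. Its reproducing kernel is
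$$k_w(z)=\frac{1-b_\Lambda(z)\overline{b_\Lambda(w)}}{1-z\bar w}.$$

The *model matrix* $M_\Lambda$ represents the backward shift $g\mapsto(g-g(0))/z$ in an orthonormal basis of $\mathcal K_\Lambda$. It belongs to $\mathcal C(\Lambda)$, and $I-M_\Lambda^*M_\Lambda$ has rank one. Its eigenvectors are the functions $1/(1-\lambda z)$, whose coefficients are $(1,\lambda,\lambda^2,\dots)$.

For disjoint lists $\Lambda_1,\Lambda_2$ of lengths $r,s$, let $\Theta_*(\Lambda_1,\Lambda_2)$ hold the principal angles $\theta_1^*\le\dots\le\theta_m^*$ between $\mathcal K_{\Lambda_1}$ and $\mathcal K_{\Lambda_2}$. We need two descriptions of these angles.

First, $\beta_{\Lambda_2}$ applied to the backward shift is the adjoint of multiplication by $b_{\Lambda_2}$. It therefore sends $g$ to a function of norm $\operatorname{dist}(g,\mathcal K_{\Lambda_2})$. Hence
$$\text{the singular values of }\beta_{\Lambda_2}(M_{\Lambda_1})\text{ are }\sin\theta_1^*,\dots,\sin\theta_m^*\text{ and }r-m\text{ ones.}\tag{2.2}$$

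Second, $\mathcal K=\mathcal K_{\Lambda_1\cup\Lambda_2}$ is the algebraic direct sum of $\mathcal K_{\Lambda_1}$ and $\mathcal K_{\Lambda_2}$. In a Schur basis adapted to $(\mathcal K\ominus\mathcal K_{\Lambda_2})\oplus\mathcal K_{\Lambda_2}$, the model matrix and its spectral projector for $\Lambda_1$ are
$$M=\begin{pmatrix}N_1&0\\C_*&N_2\end{pmatrix},\qquad P_*=\begin{pmatrix}I&0\\Z_*&0\end{pmatrix},\qquad Z_*N_1-N_2Z_*=C_*,\tag{2.3}$$
with $N_i\in\mathcal C(\Lambda_i)$ lower triangular. Since $\mathcal K_{\Lambda_1}$ is the graph of $Z_*$, the singular values of $Z_*$ are $\cot\theta_k^*$. No two eigenvectors of $M$ are orthogonal, so $Z_*\neq0$ and $C_*\ne0$.

## 3 Main results

The first theorem contains no condition number and does not require $\eta$ to be small.

**Theorem 3.1.** *Under Assumption 2, every unitarily invariant norm satisfies*
$$\|\sin\Theta\|_{\rm ui}\le\eta\,\big\|\cot\Theta_*(\widetilde\Lambda_1,\Lambda_2)\big\|_{\rm ui}.\tag{3.1}$$
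*For every pair of disjoint lists in $\mathbb D$ and every such norm, the constant multiplying $\eta$ is best possible.*

The next bounds use the eigenvalues explicitly. Put $\varrho(\lambda,\mu)=|\lambda-\mu|/|1-\bar\lambda\mu|$, and let $J_r$ be the upper triangular nilpotent Jordan block of size $r$.

**Theorem 3.2.** *Under Assumption 2, with $\Delta A\neq0$,*
$$\prod_{k=1}^m\Big(1+\frac{\sin^2\theta_k}{\eta^2}\Big)\le\prod_{\lambda\in\widetilde\Lambda_1}\prod_{\mu\in\Lambda_2}\Big(1+\frac{(1-|\lambda|^2)(1-|\mu|^2)}{|\lambda-\mu|^2}\Big)=\prod_{\lambda,\mu}\varrho(\lambda,\mu)^{-2}.\tag{3.2}$$
*If moreover $\varrho(\lambda,\mu)\ge\delta>0$ for all these pairs, and $L=(I-\delta J_r)(\delta I-J_r)^{-1}$, then*
$$\|\sin\Theta\|^2\le\eta^2\big(\|L^s\|^2-1\big),\qquad\|\sin\Theta\|_F^2\le\eta^2\big(\|L^s\|_F^2-r\big).\tag{3.3}$$
*The bound (3.2) is sharp for every pair of disjoint lists in $\mathbb D$. The bounds (3.3) are sharp for every $r,s$ and $\delta\in(0,1)$.*

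We now identify the worst eigenvectors. Let $\mathcal S_*$ be the Sylvester operator of the matrix $M_{\Lambda_1}\oplus M_{\Lambda_2}$.

**Theorem 3.3.** *Under Assumption 1, every unitarily invariant norm satisfies*
$$\|\mathcal S^{-1}\|_{\rm ui}\le\|\mathcal S_*^{-1}\|_{\rm ui}.\tag{3.4}$$
*For the Frobenius norm, equality holds if and only if $A_i$ is unitarily similar to $M_{\Lambda_i}$ for $i=1,2$.*

For simple eigenvalues, the condition on $A_1$ says that the columns of $X_1$ can be scaled so that $x_j^*x_i=1/(1-\lambda_i\bar\lambda_j)$. The Frobenius case of (3.4) solves the following estimation problem.

**Theorem 3.4.** *Fix disjoint lists $\Lambda_1,\Lambda_2$ in $\mathbb D$. Suppose we observe $A+\varepsilon G$, where $G$ has independent standard complex Gaussian entries, $\mathbb E|G_{ij}|^2=1$. Then*
$$\lim_{\varepsilon\to0}\ \varepsilon^{-2}\inf_{\widehat{\mathcal X}}\ \sup_{A\in\mathcal C(\Lambda_1\cup\Lambda_2)}\mathbb E\|\sin\Theta(\mathcal X_1,\widehat{\mathcal X})\|_F^2=\|\mathcal S_*^{-1}\|_F^2,$$
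*where $\widehat{\mathcal X}$ ranges over all estimators taking $r$-dimensional subspaces as values. The limit is attained by the spectral subspace of the observation for its eigenvalues near $\Lambda_1$.*

*If the eigenvalues $\lambda_i\in\Lambda_1$ and $\mu_k\in\Lambda_2$ are simple, then*
$$\|\mathcal S_*^{-1}\|_F^2=\sum_{i,j,k,l}\frac{h_{ik}\overline{h_{jl}}}{(1-\lambda_i\bar\lambda_j)^2(1-\mu_k\bar\mu_l)^2},\qquad h_{ik}=\frac1{\beta_{\Lambda_1}'(\lambda_i)\,\beta_{\Lambda_2}'(\mu_k)\,(\lambda_i-\mu_k)}.\tag{3.5}$$

Theorems 3.1, 3.3 and 3.4 rest on a general fact about contractions. Call a map on $d\times d$ matrices *doubly stochastic* if it is a finite sum
$$\Phi(Y)=\sum_KK^*YK,\qquad\text{with}\quad\sum_KK^*K=\sum_KKK^*=I.$$

**Theorem 3.5.** *Let $\Lambda$ be a list in $\mathbb D$ and let $T\in\mathcal C(\Lambda)$. There is a doubly stochastic map $\Phi$ such that $\Phi(f(M_\Lambda))=f(T)$ for every $f$ holomorphic near $\Lambda$. In particular,*
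$$\|f(T)\|_{\rm ui}\le\|f(M_\Lambda)\|_{\rm ui}$$
*for every unitarily invariant norm.*

**Remark 3.6.** When $s=1$, we have $\kappa_2(V_2)=1$, and (3.2) is a sharp counterpart of the product in (1.1). When $s>1$ and $\kappa_2(V_2)$ is known to be moderate, (1.1) can be the smaller bound, because our bounds use no information about eigenvectors.

### 3.1 Tightness of the bounds

#### One family is extremal for all norms

Fix two disjoint lists in $\mathbb D$ and take $M$ as in (2.3). For $t,\varepsilon\in(0,1)$, put
$$A_i=N_i^{(t)},\qquad A=A_1\oplus A_2,\qquad\widetilde A=(1-\varepsilon)A+\varepsilon M^{(t)}=\begin{pmatrix}A_1&0\\\varepsilon tC_*&A_2\end{pmatrix}.$$
Both matrices have norm less than one and have the prescribed eigenvalues. Take $\mathcal X_1=\mathbb C^r\oplus0$. Let $\widetilde{\mathcal X}_1$ be the graph of $\varepsilon Z_t$, where $Z_tA_1-A_2Z_t=tC_*$. The numbers $\tan\theta_k$ are the singular values of $\varepsilon Z_t$, and $Z_t\to Z_*$ as $t\to1$.

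The inequality $\|M^{(t)}\|\le1$ gives
$$[tC_*,A_2]^*[tC_*,A_2]\le D_{A_1}^2\oplus I.$$
Hence $[tC_*D_{A_1}^{-1},A_2]$ is a contraction, which means $t^2C_*D_{A_1}^{-2}C_*^*\le D_{A_2^*}^2$. Therefore
$$0<\lim_{\varepsilon\to0}\eta/\varepsilon=\|D_{A_2^*}^{-1}\,tC_*\,D_{A_1}^{-1}\|\le1.$$

Letting $t\to1$, with $\varepsilon\to0$ sufficiently fast, gives $\liminf\sin\theta_k/\eta\ge\cot\theta_k^*$ for each $k$. Together with (3.1) for the trace norm, this yields
$$\sin\theta_k/\eta\longrightarrow\cot\theta_k^*\qquad(k=1,\dots,m).$$
Thus (3.1) is sharp.

The bound (3.2) is sharp too, since taking determinants in (2.2) gives $\prod_k\sin\theta_k^*=\prod_{\lambda,\mu}\varrho(\lambda,\mu)$. For (3.3), choose the lists $(0,\dots,0)$ and $(\delta,\dots,\delta)$. The first model matrix is then $J_r$, and $\beta_{\Lambda_2}(J_r)^{-1}=(-L)^s$. By (2.2), both bounds in (3.3) are attained in the limit.

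#### The spectral norm does not determine the other constants

For the same two lists, let $\delta\to0$. Expanding in powers of $J_r$ gives
$$\delta^{n-1}L^s\longrightarrow\binom{n-2}{r-1}J_r^{\,r-1},$$
a matrix of rank one. So $\cot\theta_1^*\sim\binom{n-2}{r-1}\delta^{1-n}$, and the other cotangents have smaller order.

Similarly, $\mathcal S_*=N-\delta I$, where $N^{n-1}=0$ and $N\to J_r^T\otimes I-I\otimes J_s$ in suitable bases. The finite Neumann series shows that $\delta^{n-1}\mathcal S_*^{-1}$ also tends to a matrix of rank one.

This order of growth is the familiar one for two Jordan blocks. What matters here is the rank. Bounding every singular value by the largest would lose an asymptotic factor $m$ in $\sum_k\sin\theta_k$, and a factor $rs$ in the mean square error.

#### The angles cannot be compared one at a time

**Example 3.7.** Take $r=s=2$ and the same lists. Then $\sin\theta_1^*\sin\theta_2^*=\delta^4$ and $\cot\theta_1^*\sim2\delta^{-3}$, so $\cot\theta_2^*\sim1/(2\delta)$.

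Now perturb $0_2\oplus\delta I_2$ by placing $\varepsilon I_2$ in the lower left block. As $\varepsilon\to0$, both ratios $\sin\theta_k/\eta$ tend to $\sqrt{1-\delta^2}/\delta$. Thus $\sin\theta_2\le\eta\cot\theta_2^*$ fails for small $\delta$.

#### A remark on the normalization

Scaling does not change invariant subspaces. For matrices of any norm with $\widetilde\Lambda_1$ and $\Lambda_2$ disjoint, put $a=2\max(\|A\|,\|\widetilde A\|)$. Then (2.1) and (3.1) give
$$\|\sin\Theta\|_{\rm ui}\le\frac{4\|\Delta A\|}{3a}\,\big\|\cot\Theta_*(\widetilde\Lambda_1/a,\Lambda_2/a)\big\|_{\rm ui}.$$
The sharpness claims in Theorems 3.1 and 3.2 refer to $\eta$, and not to this simplified form.

### 3.2 Proof of the theorems

We begin with a standard property of doubly stochastic maps.

**Lemma 3.8.** *A doubly stochastic map satisfies $\|\Phi(Y)\|_{\rm ui}\le\|Y\|_{\rm ui}$, and*
$$\|Y\|_F^2-\|\Phi(Y)\|_F^2=\sum_K\|YK-K\Phi(Y)\|_F^2.\tag{3.6}$$

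*Proof.* Both $\Phi$ and its adjoint have the form $Y\mapsto V^*(I\otimes Y)V$ with $V$ an isometry, so both contract the spectral norm. By duality, $\Phi$ contracts the trace norm.

The sum of the $k$ largest singular values of $Y$ equals $\min\{\|Y_1\|_{\rm tr}+k\|Y_2\|:Y=Y_1+Y_2\}$. Thus $\Phi$ contracts these sums, and Fan's dominance theorem gives the first claim [2, Chapter IV]. Expanding the squares gives (3.6). ∎

The construction of $\Phi$ uses an identity for minors. Let $\alpha,\alpha'\subseteq\{1,\dots,d\}$ satisfy $|\alpha|=|\alpha'|+1$. For $u\in\mathbb C^d$ and $V\in\mathbb C^{d,d}$, define
$$[u\,|\,V]_{\alpha,\alpha'}=\det\,[\,u_\alpha,\ V_{\alpha,\alpha'}\,],\qquad\omega_j=\int_0^1t^j(1-t)^{d-1-j}\,dt.$$
Here $\alpha$ selects rows and $\alpha'$ selects columns. We write $\operatorname{adj}$ for the adjugate.

**Lemma 3.9.** *For $u,v\in\mathbb C^d$ and $V,W\in\mathbb C^{d,d}$,*
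$$\sum_{\alpha,\alpha'}\omega_{|\alpha'|}\,[u\,|\,V]_{\alpha,\alpha'}\,\overline{[v\,|\,W]_{\alpha,\alpha'}}=\int_0^1v^*\operatorname{adj}\big((1-t)I+tVW^*\big)\,u\,dt.$$

*Proof.* The integrand on the right is the coefficient of $\xi$ in
$$\det\big((1-t)I+tVW^*+\xi uv^*\big)=\sum_\alpha(1-t)^{d-|\alpha|}\det\Big(\big([\xi u,tV]\,[v,W]^*\big)_{\alpha,\alpha}\Big).$$
Apply the Cauchy–Binet formula to each principal minor. The terms containing $\xi$ are those that use the first column. Their coefficients are
$$t^{|\alpha'|}(1-t)^{d-1-|\alpha'|}\,[u\,|\,V]_{\alpha,\alpha'}\,\overline{[v\,|\,W]_{\alpha,\alpha'}}.$$
Summing and integrating proves the identity. ∎

**Proof of Theorem 3.5.** Let $T$ have size $d$, and drop the subscript $\Lambda$. We use the usual ingredients of the Sz.-Nagy–Foias model [15]:
$$U=\begin{pmatrix}T&D_{T^*}\\D_T&-T^*\end{pmatrix},\qquad F(z)=D_T(I-zT)^{-1},\qquad W(z)=-T^*+zF(z)D_{T^*}.$$
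The matrix $U$ is unitary, and $[zF(z),I]\,U=[F(z),W(z)]$. Hence, for $|z|,|w|\le1$,
$$I-W(z)W(w)^*=(1-z\bar w)F(z)F(w)^*.\tag{3.7}$$

Next, take determinants in
$$\begin{pmatrix}I-zT&-zD_{T^*}\\D_T&-T^*\end{pmatrix}U^*=\begin{pmatrix}T^*-zI&D_T\\0&I\end{pmatrix}.$$
The first factor has determinant $q(z)\det W(z)$. Therefore $\det W$ is a unimodular constant times $b$, and
$$\det\big(W(z)W(w)^*\big)=b(z)\overline{b(w)}.\tag{3.8}$$
Finally, since $T^l\to0$, for $k\ge0$ we have
$$\int_{\mathbb T}\bar z^kF(z)^*F(z)=\sum_{l\ge0}T^{*l}(I-T^*T)T^{l+k}=T^k.\tag{3.9}$$

For each pair $(\alpha,\alpha')$, define a linear map $K=K_{\alpha,\alpha'}$ on $\mathbb C^d$ by
$$(Kx)(z)=\sqrt{\omega_{|\alpha'|}}\ \big[F(z)x\,\big|\,W(z)\big]_{\alpha,\alpha'}.$$
Up to scaling, the maps with $\alpha'=\emptyset$ form the classical embedding of $T$ into $d$ copies of $M$. The higher minors will supply trace preservation.

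*Step 1: each $K$ maps into $\mathcal K$.* The Schur complement formula gives
$$q(z)\,\big[F(z)x\,\big|\,W(z)\big]_{\alpha,\alpha'}=\det\begin{pmatrix}I-zT&-x&-z(D_{T^*})_{\cdot,\alpha'}\\(D_T)_{\alpha,\cdot}&0&-(T^*)_{\alpha,\alpha'}\end{pmatrix}.$$
Only the first $d$ rows depend on $z$. In every nonzero term of the determinant, one of these rows contributes an entry of the constant column $-x$. The determinant thus has degree at most $d-1$, so $Kx\in\mathcal K$.

*Step 2: $\sum_KK^*M^kK=T^k$ for $k\ge0$.* On the unit circle, (3.7) gives $W(z)W(z)^*=I$. Lemma 3.9 then reads
$$\sum_K(Kx)(z)\overline{(Ky)(z)}=y^*F(z)^*F(z)x.$$
For $g,h\in\mathcal K$, we have $\langle M^kg,h\rangle=\int_{\mathbb T}\bar z^kg\bar h$. By (3.9),
$$\sum_K\langle M^kKx,Ky\rangle=y^*T^kx.$$
The case $k=0$ gives $\sum_KK^*K=I$.

*Step 3: $\sum_KKK^*=I$.* Fix $z,w\in\mathbb D$ and put $R_t=(1-t)I+tW(z)W(w)^*$. By the reproducing property and Lemma 3.9,
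$$\Big(\sum_KKK^*k_w\Big)(z)=\sum_K\sum_{l=1}^d(Ke_l)(z)\overline{(Ke_l)(w)}=\int_0^1\operatorname{tr}\big(\operatorname{adj}(R_t)\,F(z)F(w)^*\big)\,dt.$$
By (3.7), $dR_t/dt=-(1-z\bar w)F(z)F(w)^*$. Jacobi's formula shows that the last integrand equals $-(1-z\bar w)^{-1}\frac d{dt}\det R_t$. By (3.8), the integral is
$$\frac{\det R_0-\det R_1}{1-z\bar w}=\frac{1-b(z)\overline{b(w)}}{1-z\bar w}=k_w(z).$$
The kernels $k_w$ span $\mathcal K$, which proves the step.

Thus $\Phi(Y)=\sum_KK^*YK$ is doubly stochastic and sends $p(M)$ to $p(T)$ for every polynomial $p$. Since $M$ and $T$ have the same characteristic polynomial, one Hermite interpolant $p$ satisfies both $p(M)=f(M)$ and $p(T)=f(T)$. The norm inequality follows from Lemma 3.8. ∎

To treat a finite perturbation, we encode it in the spectral projector of a single contraction.

**Proof of Theorem 3.1.** Put $Z=Q_2^*\widetilde Q_1$ and $C=Q_2^*\Delta A\,\widetilde Q_1$. From $Q_2^*A=A_2Q_2^*$ and $\widetilde A\widetilde Q_1=\widetilde Q_1\widetilde A_1$, we obtain
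$$Z\widetilde A_1-A_2Z=C.\tag{3.10}$$
If $\eta=0$, then $C=0$ and hence $Z=0$. Otherwise, write $\Delta A/\eta=D_{A^*}\Gamma D_{\widetilde A}$ with $\|\Gamma\|=1$. The standard factorization
$$\begin{pmatrix}\widetilde A&0\\\Delta A/\eta&A\end{pmatrix}=\begin{pmatrix}I&0&0\\0&D_{A^*}&A\end{pmatrix}\begin{pmatrix}I&0&0\\0&\Gamma&0\\0&0&I\end{pmatrix}\begin{pmatrix}\widetilde A&0\\D_{\widetilde A}&0\\0&I\end{pmatrix}$$
expresses the left side as a product of three contractions. Compressing by $\widetilde Q_1\oplus Q_2$ gives $T\in\mathcal C(\widetilde\Lambda_1\cup\Lambda_2)$. By (3.10), this matrix and its spectral projector for $\widetilde\Lambda_1$ are
$$T=\begin{pmatrix}\widetilde A_1&0\\C/\eta&A_2\end{pmatrix},\qquad P=\begin{pmatrix}I&0\\Z/\eta&0\end{pmatrix}.\tag{3.11}$$

Apply Theorem 3.5 with $f=1$ near $\widetilde\Lambda_1$ and $f=0$ near $\Lambda_2$. With $P_*$ as in (2.3) for these lists, we get $\Phi(P_*)=P$, and therefore
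$$\Phi(P_*-P_*^*)=P-P^*.$$
The nonzero singular values of $P-P^*$ are those of $Z/\eta$, each repeated twice. The same holds for $P_*-P_*^*$ and $Z_*$. Lemma 3.8, applied to the sum of the $2k$ largest singular values, gives
$$\sum_{j=1}^k\sin\theta_j\le\eta\sum_{j=1}^k\cot\theta_j^*\qquad(k=1,\dots,m).$$
Fan's dominance theorem yields (3.1). Sharpness was shown in Section 3.1. ∎

**Proof of Theorem 3.2.** We use the lattice form of Gram–Schmidt orthogonalization, familiar from the theory of Schur parameters [3].

Take $T$ and $P$ from (3.11). Choose orthonormal Schur bases $u_1,\dots,u_r$ of $\operatorname{ran}P$ and $v_1,\dots,v_s$ of $\ker P$, with corresponding eigenvalues $\lambda_i$ and $\mu_j$. The spaces
$$\mathcal V_{ij}=\operatorname{span}(u_1,\dots,u_i,v_1,\dots,v_j)$$
are invariant under $T$. Let $u_i^j$ be the normalized component of $u_i$ orthogonal to $\mathcal V_{i-1,j}$. Let $v_j^i$ be the normalized component of $v_j$ orthogonal to $\mathcal V_{i,j-1}$. With $\gamma_{ij}=(u_i^{j-1})^*v_j^{i-1}$ and $\tau_{ij}=(1-|\gamma_{ij}|^2)^{1/2}$, we have
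$$u_i^j=\frac{u_i^{j-1}-\bar\gamma_{ij}v_j^{i-1}}{\tau_{ij}},\qquad v_j^i=\frac{v_j^{i-1}-\gamma_{ij}u_i^{j-1}}{\tau_{ij}}.\tag{3.12}$$

Let $T'$ be the compression of $T$ to $\mathcal V_{i-1,j-1}^\perp$. The vectors $u_i^{j-1}$ and $v_j^{i-1}$ are unit eigenvectors of $T'$, with eigenvalues $\lambda_i$ and $\mu_j$. The Cauchy–Schwarz inequality for the form $I-T'^*T'\ge0$ gives
$$|1-\bar\lambda_i\mu_j|^2|\gamma_{ij}|^2\le(1-|\lambda_i|^2)(1-|\mu_j|^2).$$
Equivalently, $\tau_{ij}\ge\varrho(\lambda_i,\mu_j)$.

The vectors $u_1^s,\dots,u_r^s$ form an orthonormal basis of $(\ker P)^\perp$. Let the $i$th column of $H$ hold the coordinates of $Pu_i^s$ in the basis $u_1,\dots,u_r$. By (3.11), $H^*H$ is unitarily similar to $I+Z^*Z/\eta^2$. By (3.12), $H$ is upper triangular with $H_{ii}=\prod_j\tau_{ij}^{-1}$. Taking determinants proves (3.2).

Now suppose that all $\varrho(\lambda_i,\mu_j)\ge\delta$, and put $c=\sqrt{1-\delta^2}$. Then $\tau_{ij}\ge\delta$ and $|\gamma_{ij}|\le c$. By induction in (3.12), the coordinates of $Pu_i^j$ and $Pv_j^i$ are bounded in modulus by those of the nonnegative vectors
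$$x_i^j=\frac{x_i^{j-1}+c\,y_j^{i-1}}\delta,\qquad y_j^i=\frac{y_j^{i-1}+c\,x_i^{j-1}}\delta,\qquad x_i^0=e_i,\quad y_j^0=0.$$
Eliminating $y$ gives
$$x_i^j=\delta^{-1}x_i^{j-1}+c^2\sum_{l<i}\delta^{l-i-1}x_l^{j-1}.$$
Since $L=\delta^{-1}I+c^2\sum_{p\ge1}\delta^{-p-1}J_r^p$, this says that $[x_1^j,\dots,x_r^j]=L^j$. Hence $|H_{li}|\le(L^s)_{li}$ for all $l,i$. It follows that $\|H\|\le\|L^s\|$ and $\|H\|_F\le\|L^s\|_F$, which is (3.3). Sharpness was shown in Section 3.1. ∎

**Proof of Theorem 3.3.** Write $M_i=M_{\Lambda_i}$. Since $A_i\in\mathcal C(\Lambda_i)$, Theorem 3.5 gives a map $\Phi_i$ for each block. The map $\Phi_1'(Y)=\Phi_1(Y^T)^T$ is doubly stochastic, and so is $\Psi=\Phi_1'\otimes\Phi_2$. For $k,l\ge0$,
$$\Psi\big((M_1^T)^k\otimes M_2^l\big)=(A_1^T)^k\otimes A_2^l.$$
Therefore $\Psi(p(\mathcal S_*))=p(\mathcal S)$ for every polynomial $p$.

The matrices $\mathcal S_*$ and $\mathcal S$ are invertible and have the same characteristic polynomial. As in [6], we express the inverse through the Cayley–Hamilton theorem. This gives $\Psi(\mathcal S_*^{-1})=\mathcal S^{-1}$, and Lemma 3.8 proves (3.4).

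Suppose equality holds in the Frobenius norm. By (3.6), every matrix $K$ in the representation of $\Psi$ satisfies $\mathcal S_*^{-1}K=K\mathcal S^{-1}$, and hence $\mathcal S_*K=K\mathcal S$. A second use of (3.6) gives $\|\mathcal S\|_F=\|\mathcal S_*\|_F$. Now
$$\|\mathcal S\|_F^2=s\|A_1\|_F^2+r\|A_2\|_F^2-2\operatorname{Re}\big(\overline{\operatorname{tr}A_1}\operatorname{tr}A_2\big),$$
and $\|A_i\|_F\le\|M_i\|_F$. Thus $\|A_i\|_F=\|M_i\|_F$ for both $i$.

The singular values $\sigma_j$ of a contraction satisfy $\sum_j(1-\sigma_j^2)\ge1-\prod_j\sigma_j^2$, with equality exactly when at most one of them is less than one. Equality holds for $M_i$. It therefore holds for $A_i$, which has the same determinant and Frobenius norm. So $I-A_i^*A_i=vv^*$ for some vector $v$.

By Cramer's rule, the map $x\mapsto v^*(I-zA_i)^{-1}x$ takes values in $\mathcal K_{\Lambda_i}$. It is isometric by (3.9), and onto by dimension. It carries $A_i$ to the backward shift, so $A_i$ is unitarily similar to $M_i$. The converse follows from unitary invariance. ∎

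## 4 Appendix

We complete the proof of Theorem 3.4. Given Theorem 3.3, it follows from a standard local Bayesian argument. See [17] for related lower bounds for symmetric matrices.

### 4.1 The minimax risk

*Upper bound.* Fix small disjoint circles around the distinct points of $\Lambda_1$, leaving $\Lambda_2$ outside. Let $\widehat{\mathcal X}$ be the range of the Riesz projector $\widetilde P$ of $A+\Delta A$ for these circles. If this projector is undefined or does not have rank $r$, use a fixed subspace instead.

By compactness, the resolvent of $A$ is bounded on the circles uniformly over $A\in\mathcal C(\Lambda_1\cup\Lambda_2)$. For small $\Delta A$, the resolvent identity therefore shows that $\widetilde P$ has rank $r$ and that $\widetilde PQ_1=Q_1+O(\|\Delta A\|)$, uniformly in $A$. Thus $\widehat{\mathcal X}=\operatorname{span}(Q_1+Q_2Z)$ with $Z=O(\|\Delta A\|)$. Invariance of this subspace gives
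$$ZA_1-A_2Z=Q_2^*\Delta A\,Q_1+O(\|\Delta A\|^2).$$
The singular values of $Z$ are the tangents of the principal angles, so
$$\|\sin\Theta\|_F^2=\|\mathcal S^{-1}(Q_2^*\Delta A\,Q_1)\|_F^2+O(\|\Delta A\|^3).$$

Since the left side is at most $r$, this estimate holds for all $\Delta A$ after enlarging the constant. The entries of $Q_2^*GQ_1$ are independent standard complex Gaussians. The risk is therefore $\varepsilon^2\|\mathcal S^{-1}\|_F^2+O(\varepsilon^3)$, uniformly in $A$. Theorem 3.3 gives the upper bound.

*Lower bound.* Put the model matrices in Schur form and fix $t\in(0,1)$. Set $B_i=M_{\Lambda_i}^{(t)}$, and let $\mathcal S_t$ be their Sylvester operator. The matrix
$$A(C)=\begin{pmatrix}B_1&0\\C&B_2\end{pmatrix}$$
belongs to $\mathcal C(\Lambda_1\cup\Lambda_2)$ whenever $\|C\|\le c_t:=1-\max_i\|B_i\|$, and $c_t>0$.

For every $C$, the spectral subspace for $\Lambda_1$ is the graph of $Z=\mathcal S_t^{-1}C$. Its orthogonal projector is
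$$\Pi(C)=\Pi_0(C)+O(\|C\|^2),\qquad\Pi_0(C)=\begin{pmatrix}I&Z^*\\Z&0\end{pmatrix}.$$
An estimator with orthogonal projector $\widehat\Pi$ has loss $\frac12\|\widehat\Pi-\Pi(C)\|_F^2$.

Give $C$ independent centered complex Gaussian entries of variance $\nu\varepsilon^2$, where $\nu>0$ is fixed. Conditionally on the observation, these entries are independent Gaussians of variance $\varepsilon^2\nu/(1+\nu)$. Since the conditional mean minimizes squared error, every estimator satisfies
$$\mathbb E\,\tfrac12\|\widehat\Pi-\Pi_0(C)\|_F^2\ge\varepsilon^2\frac\nu{1+\nu}\|\mathcal S_t^{-1}\|_F^2.$$

The difference $\Pi(C)-\Pi_0(C)$ has $L^2$ norm $O(\varepsilon^2)$. By the triangle inequality, the same lower bound holds for the true loss, up to $O(\varepsilon^3)$.

The event $\|C\|>c_t$ has probability $O(\varepsilon^4)$, and the loss is at most $r$. Hence the maximal risk over $\mathcal C(\Lambda_1\cup\Lambda_2)$ is at least
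$$\varepsilon^2\frac\nu{1+\nu}\|\mathcal S_t^{-1}\|_F^2-O(\varepsilon^3),$$
with a constant independent of the estimator. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. Then let $\nu\to\infty$ and $t\to1$. ∎

### 4.2 Derivation of (3.5)

Write $b=b_{\Lambda_1}$ and $\beta=\beta_{\Lambda_1}$. For simple eigenvalues, the spectral projectors of $M_{\Lambda_1}$ are $P_ig=\langle g,y_i\rangle x_i$, where
$$x_i(z)=\frac1{1-\lambda_iz},\qquad y_i(z)=\frac{b(z)}{(z-\bar\lambda_i)\,b'(\bar\lambda_i)}.$$
Indeed, $y_i\in\mathcal K_{\Lambda_1}$, and $\langle y_i,x_j\rangle=y_i(\bar\lambda_j)$ equals one if $i=j$ and zero otherwise.

Since $|b|=1$ on the circle and $b'(\bar\lambda_i)=\overline{\beta'(\lambda_i)}$, we get
$$\operatorname{tr}(P_iP_j^*)=\langle x_i,x_j\rangle\langle y_j,y_i\rangle=\frac1{\beta'(\lambda_i)\overline{\beta'(\lambda_j)}\,(1-\lambda_i\bar\lambda_j)^2}.$$
The same formula holds for the spectral projectors $P_k'$ of $M_{\Lambda_2}$. Expanding the squared Frobenius norm of
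$$\mathcal S_*^{-1}=\sum_{i,k}\frac{P_i^T\otimes P_k'}{\lambda_i-\mu_k}$$
gives (3.5). ∎
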